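# A Sharp Load-Share Threshold for Decentralized Primary Frequency Control in Strongly Coupled Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Low observed in simulation that moving control capacity from generators to loads improves primary frequency control at fixed total capacity. We ask how far this improvement can go when the cost functions are chosen freely. We assume that all generators share a governor and a turbine time constant, whose sum is at most the ratio of total inertia to total damping. In the coherent (single-frequency) model there is an explicit critical load share $\alpha^*<1/9$. Above it, saturated droop control is globally exponentially stable even when all capacity is deployed within an arbitrarily narrow frequency band. At or below it, every choice of costs whose band is below a fixed positive width produces a large periodic orbit for some disturbance within capacity. For equal time constants and light damping, $\alpha^*\approx9.5\%$. For shares other than $\alpha^*$, the dichotomy extends to networks with sinusoidal flows and sufficiently strong lines, with convergence from bounded sets of initial states having small line angles.

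## I. INTRODUCTION

Primary frequency control turns a frequency deviation into a change of power injection. The narrower the frequency band over which reserves are deployed, the smaller the deviation that remains after a disturbance. Generators respond through governor and turbine lags, so a narrow band can make them oscillate. Controllable loads respond almost at once, but their capacity is limited.

Zhao and Low [1] derived local control laws for both sides from convex cost functions. They proved local stability when each generator gain is smaller than the local damping. In their case study, moving half of the capacity to loads improves the frequency response, and the loads deploy their capacity over half the band used by the generators. This suggests a question: *what share of the capacity must be on loads before some choice of costs regulates frequency arbitrarily tightly?*

Later work relaxed the gain condition. Kasis, Devane and Lestas [2] raised the admissible ratio of gain to damping to at least 8 for the linearized dynamics, and Monshizadeh and Lestas [3] gave secant conditions for nonlinear dynamics. These conditions are sufficient only, and they fail as the band shrinks. Guo, Zhao and Low [4] explained the benefit of load control when capacity limits are inactive. Garcia and Baldick [5] studied joint requirements on fast and slow reserves after an outage. To our knowledge, no earlier result gives a load share that is necessary for stability over all cost functions.

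In this paper we find the exact share for the coherent model, assuming common time constants and moderate damping. Linearization suggests that any positive share is enough, and the Popov criterion shows that any share above $1/9$ is enough. The true threshold lies strictly between, and the narrowest stabilizing band jumps there from a positive width to zero. Away from the threshold, we then extend both directions to strongly coupled networks.

Our tools come partly from relay feedback. The function that defines the threshold is Tsypkin's condition for a symmetric relay oscillation [6]. Relay systems can also have asymmetric and sliding orbits [7], so that condition alone does not give stability. We exclude all such behavior with a quadratic Lyapunov function on the switching surface. This idea is due to Gonçalves, Megretski and Dahleh [8], who search for such functions numerically. Here we construct one in closed form that is valid right up to the threshold.

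Section II gives the model and Section III defines the critical share. Sections IV and V prove the two directions for the coherent model, and Section VI treats networks. Section VII evaluates the threshold and Section VIII concludes.

## II. POWER NETWORK MODEL

We write $[x]_a^b=\max\{\min\{x,b\},a\}$. Divided differences are denoted $f[\lambda_1,\lambda_2]$ and $f[\gamma,\lambda_1,\lambda_2]$, with derivatives at repeated nodes. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors, and $c$ is a positive constant that may change from line to line.

We use the model of [1]. A connected graph has generator buses $\mathcal G$, with $M_j>0$, and load buses $\mathcal L$, with $M_j=0$. Every bus has damping $D_j>0$, and

$$\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=-D_j\omega_j+P_j-C_jq_j-F_j(\theta),\tag{1}$$

$$F_j(\theta)=\Lambda\sum_kY_{jk}\sin(\theta_j-\theta_k).$$

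Here $Y_{jk}=Y_{kj}>0$ on lines, and $\Lambda$ scales the line strengths. The capacity $C_j\ge0$ is half the length of the control interval, and $P_j$ is its midpoint plus a constant disturbance. The deployed fraction $q_j$ obeys

$$q_j=\phi_j(\omega_j)\quad(j\in\mathcal L),\qquad \tau_g\dot a_j=\phi_j(\omega_j)-a_j,\quad \tau_b\dot q_j=a_j-q_j\quad(j\in\mathcal G).\tag{2}$$

**Definition 1.** A *design with band* $b>0$ is a family of continuous nondecreasing functions $\phi_j$ that equal $-1$ on $(-\infty,-b]$ and $1$ on $[b,\infty)$. *Uniform droop* is the design $\phi_j(\omega)=[\omega/b]_{-1}^1$.

The controllers of [1] are of this form whenever the marginal costs are bounded by $b$ in absolute value on the control intervals. Uniform droop comes from quadratic costs.

Let $M,D,C,P$ be the sums of $M_j,D_j,C_j,P_j$. The *load share* is $\alpha=\sum_{\mathcal L}C_j/C\in[0,1)$. If $|P|\le C$, any equilibrium frequency satisfies $|\omega^*|<b$. We assume the following throughout.

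**Condition 1.** All generators have the same time constants $\tau_g,\tau_b$, and $D(\tau_g+\tau_b)\le M$.

Measure time in units of $\tau=\sqrt{\tau_g\tau_b}$, power in units of $(1-\alpha)C$, and frequency in units of $\Omega=(1-\alpha)C\tau/M$. Then total inertia and total generator capacity equal 1. Set

$$\beta=\frac{\alpha}{1-\alpha},\qquad\gamma=\frac{D\tau}{M},\qquad\sigma=\frac{\tau_g+\tau_b}{\tau}\ge2 .$$

The governor and turbine have transfer function

$$G(s)=\frac1{s^2+\sigma s+1}=\frac1{(s+\lambda_1)(s+\lambda_2)},\qquad\lambda_1\le1\le\lambda_2 .$$

Condition 1 reads $\sigma\gamma\le1$, so $\gamma\le1/2$ and $\gamma<\lambda_1$. The change of units also puts a fixed scale factor in the sines. It affects only constants in Section VI, and we suppress it.

Setting all frequencies equal and summing (1) gives the *coherent model*

$$\dot\omega=-\gamma\omega+P-\beta\phi_{\mathcal L}(\omega)-q,\qquad\ddot q+\sigma\dot q+q=\phi_{\mathcal G}(\omega).\tag{3}$$

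Here $\phi_{\mathcal L}$ and $\phi_{\mathcal G}$ are the capacity-weighted averages of the $\phi_j$. If $\beta=0$, take $\phi_{\mathcal L}=\phi_{\mathcal G}$.

**Definition 2.** A design is *stabilizing* if, for every $|P|\le1+\beta$, all solutions of (3) converge to its equilibrium.

## III. CRITICAL LOAD SHARE

### A. Definition of the Threshold

Let $\mathrm{sq}$ be the $2h$-periodic square wave equal to $1$ on $(0,h)$ and $-1$ on $(h,2h)$. The periodic solution of $\dot x=-\lambda x+\mathrm{sq}$ satisfies $x(h)=-x(0)=T_h(\lambda)$, where

$$T_h(\lambda)=\frac{\tanh(\lambda h/2)}{\lambda}=\frac4h\sum_{n\ge1\text{ odd}}\frac1{\lambda^2+\xi_n},\qquad\xi_n=\frac{n^2\pi^2}{h^2}.\tag{4}$$

For periodic $u$, let $Gu$ denote the periodic response of $G$. By partial fractions, $q_h=G\,\mathrm{sq}$ satisfies

$$q_h(h)=Z(h):=-T_h[\lambda_1,\lambda_2]\in(0,1),\qquad\dot q_h(h)=Q(h):=(\lambda T_h)[\lambda_1,\lambda_2]>0 .$$

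Define

$$B(h)=-\frac{T_h[\gamma,\lambda_1,\lambda_2]}{T_h(\gamma)}.$$

By partial fractions again, the periodic solution of

$$\dot\omega_h=-\gamma\omega_h-B(h)\,\mathrm{sq}-q_h\tag{5}$$

vanishes at $0$ and $h$. The *critical load share* is

$$\alpha^*=\frac{\beta^*}{1+\beta^*},\qquad\beta^*=\max_{h>0}B(h).\tag{6}$$

### B. Two Preparatory Lemmas

**Lemma 1.** The maximum in (6) exists, and

$$0<\beta^*\le\bar\beta:=\frac1{\sigma(\sigma+2+4\gamma)}<\frac18 .$$

The function $Z$ is increasing, and $B(h)\to-1$ as $h\to\infty$. At a maximizer $h^*$, fixed from now on,

$$Z(h^*)>\beta^*,\qquad\frac{Z(h^*)}{Q(h^*)}>\frac1{\sigma+1+2\gamma}.\tag{7}$$

*Proof.* Taking divided differences in (4) gives

$$B(h)=\frac{\sum_{n\text{ odd}}n^{-2}\frac{\xi_n}{\xi_n+\gamma^2}\rho(\xi_n)}{\sum_{n\text{ odd}}n^{-2}\frac{\xi_n}{\xi_n+\gamma^2}},\qquad\rho(\xi)=\frac{\xi-1-\sigma\gamma}{(\xi+\lambda_1^2)(\xi+\lambda_2^2)}.\tag{8}$$

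If $r=\xi-1-\sigma\gamma>0$, the denominator of $\rho$ is

$$r^2+(\sigma^2+2\sigma\gamma)r+\sigma^2(1+\sigma\gamma+\gamma^2)\ge r\big(\sigma^2+2\sigma\gamma+2\sigma(1+\gamma)\big).$$

Hence $\rho\le\bar\beta$ and $B\le\bar\beta$. For small $h$, $B$ is positive and tends to $0$. As $h\to\infty$, $T_h\to1/\lambda$ and $B\to-1$. So the maximum exists and is positive. Since $\partial_hT_h=\frac12\operatorname{sech}^2(\lambda h/2)$ decreases in $\lambda$, $Z$ increases in $h$.

We next show that

$$\pi^2/h^{*2}\le\bar\xi:=(1+\sigma\gamma)(\sigma+1).\tag{9}$$

For $\xi>1+\sigma\gamma$, the derivative of $\ln\big(\xi\rho(\xi)/(\xi+\gamma^2)\big)$ with respect to $\ln\xi$ is the decreasing function

$$\frac{1+\sigma\gamma}{\xi-1-\sigma\gamma}+\frac{\gamma^2}{\xi+\gamma^2}-g(\xi),\qquad g(\xi)=1-\sum_{i=1}^2\frac{\lambda_i^2}{\xi+\lambda_i^2}.$$

At $\bar\xi$ its first term equals $1/\sigma=g(\sigma+1)$. Keeping only the term $i=2$,

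$$g(\bar\xi)-g(\sigma+1)\ge\frac{\sigma\gamma}{\bar\xi}\left(\frac{\lambda_2(\sigma+1)}{\sigma+1+\lambda_2^2}\right)^2\ge\frac{\sigma\gamma}{4\bar\xi}\ge\frac{\gamma^2}{\bar\xi}.$$

The derivative is therefore negative for $\xi\ge\bar\xi$. For $\xi_1\ge\bar\xi$, the numerator in (8) is then positive and decreasing in $\xi_1$, while the denominator increases. This proves (9).

Since $\bar\xi\le2\sigma+2$ and $Z$ increases, $Z(h^*)$ is at least the first term of its series at $\xi_1=2\sigma+2$:

$$Z(h^*)\ge\frac{4\sqrt{2\sigma+2}}{\pi}\cdot\frac{\sigma}{2\sigma^3+6\sigma^2+4\sigma+1}>\frac1{\sigma(\sigma+2)}>\beta^* .$$

The middle step uses $4\sqrt6/\pi>3.1$ and $1.1\sigma^3+0.2\sigma^2-4\sigma-1>0$ for $\sigma\ge2$.

Finally, put $d=\lambda_2-\lambda_1$, so that $d^2=\sigma^2-4$. At $h=h^*$, the product formula for $\sinh$ gives (by continuity if $d=0$)

$$\frac ZQ=\frac{d\sinh(\sigma h/2)}{2\sinh(dh/2)}-\frac\sigma2=\frac\sigma2\left[\prod_{n\ge1}\Big(1+\frac1{\xi_n+d^2/4}\Big)-1\right]\ge\frac{\pi^2\sigma/12}{\bar\xi+\sigma^2/4-1}.$$

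This implies the second inequality in (7), because $\pi^2/12>0.82$ and $\sigma\gamma\le1$ gives

$$0.82\,\sigma(\sigma+1+2\gamma)-(\bar\xi+\sigma^2/4-1)\ge0.57\sigma^2-1.18\sigma+0.64>0.\qquad\blacksquare$$

Put $\psi_h(\lambda)=1/T_h(\lambda)=\lambda\coth(\lambda h/2)$. It is increasing and convex in $\lambda>0$.

**Lemma 2.** A nonzero linear combination of $\psi_h(\gamma)$, $\psi_h(\lambda_1)$ and $\psi_h[\lambda_1,\lambda_2]$ has at most two zeros $h>0$, counted with multiplicity.

*Proof.* Pólya's theorem [9] states that if the Wronskians $W(f_1),\dots,W(f_1,\dots,f_n)$ do not vanish on an interval, then nontrivial combinations of $f_1,\dots,f_n$ have at most $n-1$ zeros there, with multiplicity. We apply it twice, as is customary in the theory of total positivity [10].

Let $f(t)=\coth(y/2)$ with $y=e^t$, and let $H_n=W(f,\dots,f^{(n-1)})$. Then $H_1>0$ and

$$H_2=\frac{y(y\cosh y-\sinh y)}{4\sinh^4(y/2)}=\frac43\,\frac{\prod_{n\ge1}(1+y^2/z_n^2)}{\prod_{n\ge1}\big(1+y^2/(2\pi n)^2\big)^4}>0,$$

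where $z_n\in\big((n+\frac13)\pi,(n+\frac12)\pi\big)$ solves $\tan z=z$. Set

$$p(z)=\partial_t^2\ln(1+y^2/z^2)=\frac{4y^2z^2}{(y^2+z^2)^2}.$$

Since $p(z)/p(z')\le\max\{z/z',z'/z\}^2$,

$$p(z_{2n-1})+p(z_{2n})\le\Big(\frac94+\frac{25}{16}\Big)p(2\pi n)<4p(2\pi n).$$

Thus $(\ln H_2)''<0$. Sylvester's identity $H_1H_3=H_2^2(\ln H_2)''$ gives $H_3<0$.

Let $(s_1,s_2,s_3)=(\ln\gamma,\ln\lambda_1,\ln\lambda_2)$. By Pólya's theorem, $\det[f^{(j-1)}(t+s_i)]_{i,j\le n}\ne0$ for $n\le3$, where the last row is differentiated if $s_2=s_3$. These determinants are the Wronskians of the functions $f(t+s_i)$, with $f'(t+s_2)$ as the third function in the repeated case. A second application, with $t=\ln h$, proves the lemma. $\blacksquare$

## IV. STABILITY ABOVE THE CRITICAL SHARE

While the frequency is outside the band, the control is constant. Inside a narrow band, the system nearly slides. We first find one Lyapunov function for both kinds of motion. Consider

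$$\dot v=-\gamma v-\beta u-q,\qquad\ddot q+\sigma\dot q+q=u,\qquad x=(q,\dot q).\tag{10}$$

**Lemma 3.** Let $\beta^*<\beta\le\bar\beta$. There are a positive definite quadratic form $V(x)$ and $c>0$ such that:

(a) If $u$ is constant on $[0,h]$ and $v(0)=v(h)=0$, then
$$V(x(h))-V(x(0))\le-c\min\{h,1\}|x(0)|^2 .$$

(b) If $u=-q/\beta$, then $\dot V\le-c|x|^2$.

Both statements persist in a neighborhood of $\beta$, with the same $c$ and with $V$ continuous in $\beta$.

*Proof.* *Step 1: an identity.* Let $m(\lambda)=\lambda^2-\sigma\lambda+1$. For functions analytic near $\gamma,\lambda_1,\lambda_2$, let $\equiv$ denote equality modulo $(\lambda-\gamma)m$, and write $\langle f\rangle=f[\gamma,\lambda_1,\lambda_2]$. This functional respects $\equiv$, vanishes on affine functions, and satisfies $\langle mf\rangle=f(\gamma)$.

With $\kappa=\beta/(1+\beta m(\gamma))$ we have $(1+\beta m)(1-\kappa m)\equiv1$. For a weight $\psi(\lambda)$ and affine $f,g$, define

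$$S_\psi(f,g)=\langle(1-\kappa m)\psi fg\rangle=\langle\psi fg\rangle-\kappa\,(\psi fg)(\gamma).$$

We use the weights $\psi_h$, $\lambda$ and $1$.

Encode the state as the polynomial $y=\dot q+(\sigma-\lambda)q-mv$. Differentiating along (10) gives

$$\dot y+\lambda y\equiv(1+\beta m)u .$$

When $v=0$, $y$ is affine, and we identify it with $x$. In case (a), integration gives

$$\lambda(y_h+y_0)+\psi_h(y_h-y_0)\equiv2(1+\beta m)u .$$

Multiply by $(1-\kappa m)f$ with $f$ affine, and apply $\langle\cdot\rangle$. The input disappears:

$$S_\lambda(y_h+y_0,f)=-S_{\psi_h}(y_h-y_0,f).\tag{11}$$

In case (b) we may take $v=0$ throughout, and in the same way

$$S_\lambda(y,f)=-S_1(\dot y,f).\tag{12}$$

These identities hold for every $\beta>0$.

*Step 2: a common negative direction.* Let $f_h=Q(h)+(\sigma-\lambda)Z(h)$ and $f_-=f_{h^*}$. Write $Z,Q$ for the values at $h^*$, and $\kappa^*$ for the value of $\kappa$ at $\beta^*$. Consider

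$$E(h)=\langle\psi_hf_-^2\rangle-\kappa^*(\psi_hf_-^2)(\gamma).$$

For $h$ near $h^*$, the solution (5) has $y_h=-y_0=f_h$. So (11) gives $S_{\psi_h}(f_h,\cdot)=0$ when $\beta=B(h)$. In particular $E(h^*)=0$. Differentiating $S_{\psi_h}(f_h,f_h)=0$ along $\beta=B(h)$, and using $B'(h^*)=0$, gives $E'(h^*)=0$.

Direct calculation gives

$$\langle\lambda f_-\rangle=-Z,\qquad\langle\lambda(\lambda-\gamma)f_-\rangle=Q.\tag{13}$$

Since $f_-=f_-(\gamma)-Z(\lambda-\gamma)$ and $f_-(\gamma)\ge Q>0$,

$$E(\infty)=-Zf_-(\gamma)-ZQ-\kappa^*\gamma f_-(\gamma)^2<0 .$$

By Lemma 2, $h^*$ is exactly a double zero of $E$, and there is no other zero. Hence $E\le0$ everywhere, and for the given $\beta$,

$$S_{\psi_h}(f_-,f_-)\le-(\kappa-\kappa^*)f_-(\gamma)^2\,\psi_h(\gamma)\qquad\text{for all }h>0.\tag{14}$$

*Step 3: a common positive direction.* Let $f_+=1+k(\lambda-\gamma)$, where

$$k=\frac{Z+\kappa\gamma f_-(\gamma)}{Q}\ge\frac ZQ+\kappa\gamma .$$

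By (13), $S_\lambda(f_-,f_+)=0$. From $\beta\le\bar\beta$ we get $1/\kappa=1/\beta+m(\gamma)\ge(\sigma+1+\gamma)^2$. Then (7) gives

$$\sqrt\kappa-\gamma\kappa\le\frac1{\kappa^{-1/2}+\gamma}\le\frac1{\sigma+1+2\gamma}<\frac ZQ,$$

so $k^2>\kappa$. Since $\psi_h$ is increasing and convex and $\gamma<\lambda_1$,

$$\langle\psi_hf_+^2\rangle=\langle\psi_h\rangle+\big(2k+k^2(\lambda_1-\gamma)\big)\psi_h[\lambda_1,\lambda_2]+k^2\psi_h(\lambda_2)\ge k^2\psi_h(\gamma).$$

Therefore

$$S_{\psi_h}(f_+,f_+)\ge(k^2-\kappa)\,\psi_h(\gamma)\qquad\text{for all }h>0.\tag{15}$$

*Step 4: the Lyapunov function.* The ratio $\psi_h/\psi_h(\gamma)$ tends to $1$ as $h\to0$ and to $\lambda/\gamma$ as $h\to\infty$. So $S_1$ and $S_\lambda$ are also negative on $f_-$ and positive on $f_+$. Split an affine $y$ as $y^++y^-$ along $f_+$ and $f_-$, and define the positive definite form

$$V(y)=S_\lambda(y^+,y^+)-S_\lambda(y^-,y^-).$$

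In case (a), put $d=y_h-y_0$. Orthogonality and (11) give

$$V(y_h)-V(y_0)=S_\lambda(y_h+y_0,d^+-d^-)=-S_{\psi_h}(d^+,d^+)+S_{\psi_h}(d^-,d^-).$$

By (14) and (15), this is at most $-c\,\psi_h(\gamma)|d|^2$. Because $S_\lambda$ is nondegenerate, (11) also gives $|y_0|\lesssim\psi_h(\gamma)|d|$. Since $1/\psi_h(\gamma)\asymp\min\{h,1\}$, (a) follows.

In case (b), (12) gives $|y|\lesssim|\dot y|$ and

$$\dot V=-2S_1(\dot y^+,\dot y^+)+2S_1(\dot y^-,\dot y^-)\le-c|y|^2 .$$

The strict inequalities $\kappa^*<\kappa<k^2$ persist near $\beta$, which proves the last claim. $\blacksquare$

**Theorem 1.** Suppose Condition 1 holds and $\alpha>\alpha^*$. For every sufficiently small $b>0$, uniform droop with band $b$ makes the equilibrium of the coherent model (3) globally exponentially stable, uniformly in $|P|\le1+\beta$.

*Proof.* Put $\beta'=\beta+\gamma b$. The equilibrium is $\omega^*=bu^*$, $q^*=u^*$, where $u^*=P/(1+\beta')$. Note that $1-|u^*|\ge\gamma b/(1+\beta')$.

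Suppose first that $\beta\le\bar\beta$. Replace $q$ by $q-u^*$, and set

$$u=[\omega/b]_{-1}^1-u^*,\qquad v=\omega-[\omega]_{-b}^b,\qquad\eta=\beta'u+q .$$

Then $b\dot u+\dot v=-\gamma v-\eta$. Take $V$ from Lemma 3 at $\beta'$, and let $W=V(x)+\sqrt b\,\eta^2$.

Almost everywhere on $\mathcal T=\{t:|\omega(t)|\le b\}$ we have $u=(\eta-q)/\beta'$ and $\dot\eta=-\beta'\eta/b+\dot q$. By Lemma 3(b), for small $b$,

$$\dot W\le-c|x|^2+O(|x||\eta|)-2\beta'b^{-1/2}\eta^2\le-cW .$$

On an excursion outside the band, $u$ is a nonzero constant with the sign of $v$, and (10) holds with $\beta'$. The excursion ends, since otherwise $v\to-(1+\beta')u/\gamma$, which has the wrong sign.

Write a complete excursion as $[0,h]$. Then $\int_0^he^{\gamma t}\eta\,dt=0$, so $\eta$ vanishes at some time in it. The step response of $G$ is nonnegative, so at that time $\beta'|u|$ is at most the magnitude of the free response of $q$. Hence $|u|\lesssim|x(0)|$. Both $\eta$ and $\dot\eta=\dot q$ are then $O(|x(0)|)$ throughout, and $|\eta|\lesssim\min\{h,1\}|x(0)|$. By Lemma 3(a), for small $b$,

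$$W(h)-W(0)\le-c\min\{h,1\}W(0).$$

The function $W$ is absolutely continuous, so it is nonincreasing on $\mathcal T$. The measure of $\mathcal T$ plus the sum of $\min\{h,1\}$ over all excursions is infinite. Therefore $W\to0$ along $\mathcal T$. Small sublevel sets of $W$ within the band stay away from its edges, so the equilibrium is locally exponentially stable and attracts every solution.

For $\beta>\bar\beta$ we use the Popov criterion [11]. A stable strictly proper plant $\Gamma$, in negative feedback with a Lipschitz nonlinearity in a finite sector $[0,k]$, is globally asymptotically stable if $\operatorname{Re}[(1+ir\nu)\Gamma(i\nu)]\ge0$ for all real $\nu$ and some $r>0$ with $-1/r$ not a pole. Here $\Gamma=(\beta+G)/(s+\gamma)$, $\Gamma(0)>0$, and

$$\operatorname{Re}[i\nu\Gamma(i\nu)]=\frac{\nu^2}{\nu^2+\gamma^2}\big(\beta-\rho(\nu^2)\big)\ge\frac{\nu^2(\beta-\bar\beta)}{\nu^2+\gamma^2}.$$

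So every large $r$ works. The system is linear near the equilibrium, so local stability is again exponential.

In both cases the control is bounded and the plant is stable, so solutions approach a fixed compact set exponentially. Compactness in the state and in $P$ bounds the time needed to reach the linear neighborhood from near that set. This gives uniform global exponential stability. $\blacksquare$

## V. OSCILLATION AT AND BELOW THE CRITICAL SHARE

Let $0\le\beta\le\beta^*$, and take any design with band $b$. We build a periodic solution of (3) with an artificial square-wave input, and then choose the period so that this input vanishes.

In this section, constants depend only on $(\gamma,\sigma)$, and integrals are over one period. Functions of different periods are identified by rescaling time, and norms are taken after rescaling to period 1.

Put $\zeta=(Z(h^*)-\beta^*)/4\in(0,1/4)$. Let $h_1$ and $\bar h$ be the first values of $h>h^*$ at which $B$ equals $\beta-\zeta$ and $-\zeta$, respectively. Then $h_1\le\bar h$, and

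$$Z(h)-\beta-|B(h)-\beta|\ge3\zeta\qquad\text{on }[h^*,h_1].\tag{16}$$

For $h\in[h^*,\bar h]$ we claim that $\omega_h>0$ on $(0,h)$. On this interval $\dot q_h$ goes from $-Q$ to $Q$ and has exactly one zero, because the poles of $G$ are real. Also $q_h$ goes from $-Z$ to $Z$, and $|B|<Z$. Thus $(e^{\gamma t}\omega_h)'=-e^{\gamma t}(B+q_h)$ changes sign once, from positive to negative, which proves the claim. Set

$$A_0=\tfrac12\min_{h^*\le h\le\bar h}\max_t\omega_h(t)>0 .$$

Fix a small $\delta>0$, and let $\mathcal U=\{u:|u|\le1,\ \|u-\mathrm{sq}\|_1\le\delta\}$. Assume $b\le\delta$, and choose $w_0\in[-b,b]$ with $\phi_{\mathcal G}(w_0)=0$. For $h\in[h^*,h_1]$ and $u_{\mathcal L},u_{\mathcal G}\in\mathcal U$, define a $2h$-periodic $w$ and constants $\mu,P$ by

$$\dot w=-\gamma w+P-\beta u_{\mathcal L}-Gu_{\mathcal G}-\mu\,\mathrm{sq},\qquad w(0)=w(h)=w_0 .\tag{17}$$

The sum and difference of the two side conditions determine $P$ and $\mu$ uniquely. Comparison with (5) gives, uniformly in time,

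$$w=\omega_h+O(\delta),\quad Gu_{\mathcal G}=q_h+O(\delta),\quad\mu=B(h)-\beta+O(\delta),\quad P=O(\delta).\tag{18}$$

By (16), there is $\delta_0>0$ such that, for all small $\delta$,

$$\dot w\ge\zeta\ \text{ for }|t|\le\delta_0,\qquad\dot w\le-\zeta\ \text{ for }|t-h|\le\delta_0,\qquad\mathrm{sq}\cdot w\ge c\ \text{ elsewhere.}\tag{19}$$

Let $b_0<A_0$ be a sufficiently small multiple of $\delta$, and assume $b\le b_0$. By (19), $w-w_0$ has the sign of $\mathrm{sq}$. Moreover $\phi_j(w)=\mathrm{sq}$ outside two *windows* of half-width $2b/\zeta\le\delta$ around $0$ and $h$, and

$$\|\phi_j(w)-\mathrm{sq}\|_1\le\delta/2\qquad\text{for all }j.\tag{20}$$

The $O(\delta)$ error in (18) is too crude when $\beta$ is close to $\beta^*$. The next lemma shows that at $h^*$ it has a definite sign, whatever the shapes of the control curves.

**Lemma 4.** Let $\delta$ be small enough, and put

$$\epsilon=\|u_{\mathcal L}-\phi_{\mathcal L}(w)\|_1+\|u_{\mathcal G}-\phi_{\mathcal G}(w)\|_1 .$$

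If $h=h_1$, then $\mu<0$. If $h=h^*$, then $\mu\ge(\beta^*-\beta)/2-O(\epsilon)$.

*Proof.* The first claim follows from (18), and so does the second when $\beta\le\beta^*/2$. Let $h=h^*$ and $\beta\ge\beta^*/2$.

Replacing the inputs of (17) by $\phi_{\mathcal L}(w)$ and $\phi_{\mathcal G}(w)$ adds a forcing term of $L^1$ norm $O(\epsilon)$. We only integrate (17) against bounded functions, so this term contributes $O(\epsilon)$, which we omit until the end. Put

$$e_{\mathcal L}=\phi_{\mathcal L}(w)-\mathrm{sq},\qquad e_{\mathcal G}=\phi_{\mathcal G}(w)-\mathrm{sq}.$$

Let $\varsigma=1$ on the window at $0$ and $\varsigma=-1$ on the window at $h$.

Define $K(t)=2e^{\gamma t}/(1+e^{\gamma h})$ on $(0,h)$, with $K(t+h)=-K(t)$, and put $\chi=\tanh(\gamma h/2)<1$. On the windows, $K=\mathrm{sq}-\chi\varsigma+O(\delta)$. The side conditions give $\int K(\dot w+\gamma w)=0$, and the same holds for $\omega_h$. Subtracting (5) from (17), we obtain

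$$(\mu+\beta-\beta^*)\int|K|=-\beta\int Ke_{\mathcal L}-\int(G^*K)e_{\mathcal G},\tag{21}$$

where $G^*$ is the adjoint of $G$ on periodic functions. Since $\int_0^hK(q_h+\beta^*)=0$ and $\dot K=\gamma K$, integration by parts gives

$$4(G^*K)(0)=\int K\dot q_h=2\big[K(q_h+\beta^*)\big]_{0^+}^{h^-}=4(Z+\chi\beta^*).$$

Hence $G^*K=\varsigma(Z+\chi\beta^*)+O(\delta)$ on the windows.

Next, $\int\dot w\,\phi_{\mathcal G}(w)=0$ by periodicity, and $\int\dot w\,\mathrm{sq}=0$ by the side conditions. On the windows, $\dot w=\varsigma Z-\beta^*\mathrm{sq}-\beta e_{\mathcal L}+O(\delta)$. Therefore

$$Z\int\varsigma e_{\mathcal G}=\beta^*\int\mathrm{sq}\,e_{\mathcal G}+\beta\int e_{\mathcal L}e_{\mathcal G}+O(\delta)\int|e_{\mathcal G}| .$$

Up to an error $O(\delta)\int(|e_{\mathcal L}|+|e_{\mathcal G}|)$, the right side of (21) is thus

$$-\beta\int(\mathrm{sq}-\chi\varsigma)e_{\mathcal L}-\beta^*\int(\mathrm{sq}+\chi\varsigma)e_{\mathcal G}-\beta\int e_{\mathcal L}e_{\mathcal G}.$$

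Because $(\mathrm{sq}+\chi\varsigma)e_{\mathcal G}\le0$, replacing $\beta^*$ by $\beta$ can only lower this expression. The result is

$$\beta\int\big[J+\chi\varsigma(e_{\mathcal L}-e_{\mathcal G})\big],\qquad J=1-\phi_{\mathcal L}(w)\phi_{\mathcal G}(w).$$

Both controls lie in $[-1,1]$, so $J\ge|e_{\mathcal L}-e_{\mathcal G}|$. By the choice of $w_0$ we have $\mathrm{sq}\cdot\phi_{\mathcal G}(w)\ge0$, so also $J\ge1-|\phi_{\mathcal G}(w)|=|e_{\mathcal G}|$. Thus $|e_{\mathcal L}|+|e_{\mathcal G}|\le3J$, and

$$(\mu+\beta-\beta^*)\int|K|\ge\big(\beta(1-\chi)-O(\delta)\big)\int J-O(\epsilon)\ge-O(\epsilon).\qquad\blacksquare$$

**Theorem 2.** Suppose Condition 1 holds. There are constants $0<b_0<A_0$, depending only on $(\gamma,\sigma)$, with the following property. If $\alpha\le\alpha^*$, then for every design with band $b\le b_0$ there is $|P|\le1$ for which the coherent model (3) has a periodic solution whose frequency reaches both $A_0$ and $-A_0$.

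*Proof.* The set $[h^*,h_1]\times\mathcal U^2$ is convex, and it is compact and metrizable when $\mathcal U$ carries the weak $L^2$ topology. By (20), the map

$$(h,u_{\mathcal L},u_{\mathcal G})\mapsto\big([h+\mu]_{h^*}^{h_1},\ \phi_{\mathcal L}(w),\ \phi_{\mathcal G}(w)\big)$$

sends it into itself. The map is continuous, because weak convergence of the inputs gives convergence of $\mu$ and uniform convergence of $w$. The Schauder–Tychonoff theorem provides a fixed point, at which $\epsilon=0$.

At this point $\mu>0$ would force $h=h_1$, and $\mu<0$ would force $h=h^*$. Lemma 4 excludes both. So $\mu=0$ and $w$ solves (3). The bounds on $P$ and on the amplitude follow from (18). $\blacksquare$

By Theorems 1 and 2, the infimum of the bands of stabilizing designs is $0$ for $\alpha>\alpha^*$, and at least $b_0$ for all $\alpha\le\alpha^*$.

**Remark 1.** Small-signal analysis does not detect this obstruction. Under uniform droop, the characteristic polynomial is $(bs+\beta+\gamma b)(s^2+\sigma s+1)+1$. It is Hurwitz whenever $b<\sigma\beta^2$. For $0<\alpha\le\alpha^*$ and small $b$, the periodic orbit therefore coexists with an exponentially stable equilibrium.

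## VI. STRONGLY COUPLED NETWORKS

We return to (1)–(2), with the graph and all $M_j,D_j,C_j,Y_{jk}$ fixed. Let $\bar\omega=\sum_jM_j\omega_j$ be the center-of-inertia frequency, and let $\mathbb H=\{\vartheta:\sum_jM_j\vartheta_j=0\}$.

**Theorem 3.** Suppose Condition 1 holds.

(i) Let $\alpha>\alpha^*$, and use uniform droop with a band $b$ as in Theorem 1. For every $R>0$ there are $\theta_0,\Lambda_0>0$ such that the following holds whenever $\Lambda\ge\Lambda_0$, $|P_j|\le R$ and $|P|\le1+\beta$. The network has an exponentially stable equilibrium, modulo a common angle. It attracts every initial state with line angles at most $\theta_0$ in absolute value and with $|\omega_j|,|a_j|,|q_j|\le R$ for $j\in\mathcal G$.

(ii) Let $\alpha<\alpha^*$. Fix base injections with zero sum and a bus $j_0$. There is $\Lambda_0$, independent of the design, such that the following holds for every $\Lambda\ge\Lambda_0$ and every design with band $b\le b_0$. For some disturbance $|P|\le1$ at $j_0$, the network has a solution, periodic modulo a common angle, on which $\bar\omega$ reaches both $A_0$ and $-A_0$. Its line angles are $O(\Lambda^{-3/7})$.

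*Proof of (i).* Constants here are independent of $\Lambda$. By the implicit function theorem, there is an equilibrium with frequency $\omega^*=bu^*$ and line angles $O(1/\Lambda)$. Let $\vartheta\in\mathbb H$ be the angle deviation modulo a common angle, so that $\dot\vartheta_j=\omega_j-\bar\omega$. Let $X$ be the deviation of $(\bar\omega,a_{\mathcal G},q_{\mathcal G})$.

Then $\dot X=f(X)+O(|\dot\vartheta|)$, where $f$ is the globally Lipschitz field obtained by feeding $\bar\omega$ to all buses. Its flow $\Phi_t$ is globally exponentially stable, by Theorem 1 and because differences between governors decay. For large $T$, the function $\mathcal V(X)=\int_0^T|\Phi_tX|^2dt$ is comparable to $|X|^2$ and has local Lipschitz constant $O(|X|)$. Along the network it therefore satisfies

$$\dot{\mathcal V}\le-c|X|^2+O(|\dot\vartheta|^2).\tag{22}$$

Put $r_j=D_j(\bar\omega-\omega^*)+C_j(q_j-u^*)$, with $\phi_j(\bar\omega)$ in place of $q_j$ at loads. Then $|r|\lesssim|X|$ and $|\dot r|\lesssim|X|+|\dot\vartheta|$. Equation (1) becomes

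$$M_j(\ddot\vartheta_j+\dot{\bar\omega})+D_j\dot\vartheta_j+s_j+r_j+F_j(\theta)-F_j(\theta^*)=0,$$

where $s_j=C_j(\phi_j(\omega_j)-\phi_j(\bar\omega))$ at loads and $s_j=0$ at generators. Note that $s_j\dot\vartheta_j\ge0$ and $|s|\lesssim|\dot\vartheta|$.

Let $U(\vartheta)$ be the potential with gradient $F(\theta)-F(\theta^*)$ and $U(0)=0$. While line angles are at most $\pi/3$, both $U$ and $\vartheta\cdot\nabla U$ are comparable to $\Lambda|\vartheta|^2$. For small fixed $\varepsilon>0$, define

$$\mathcal H=\tfrac12\sum_jM_j\dot\vartheta_j^2+U+\vartheta\cdot r+\varepsilon\sum_jM_j\vartheta_j\dot\vartheta_j .$$

The terms in $\dot{\bar\omega}$ cancel in its derivative because $\vartheta\in\mathbb H$. Hence

$$\dot{\mathcal H}\le-c|\dot\vartheta|^2-c\Lambda|\vartheta|^2+O\big(|\vartheta|(|X|+|\dot\vartheta|)\big).$$

By (22), for small fixed $\varepsilon'$ and large $\Lambda$, the function $\mathcal H+\varepsilon'\mathcal V$ decays exponentially. It is comparable to $\Lambda|\vartheta|^2+\sum_{\mathcal G}\dot\vartheta_j^2+|X|^2$. Its initial value is $O(\Lambda\theta_0^2+R^2+1)$, whereas it is at least $c\Lambda$ when a line angle reaches $\pi/3$. For small $\theta_0$ and large $\Lambda$ this never happens, which proves (i). $\blacksquare$

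*Proof of (ii).* Constants here are independent of $\Lambda$ and of the design. We enlarge the fixed point problem of Theorem 2. The unknowns are $h$, one function $u_j\in\mathcal U$ for each bus, and a periodic $\mathbb H$-valued function $\vartheta$ with

$$\|\vartheta\|_\infty\le\Lambda^{-3/7},\qquad\|\dot\vartheta\|_2\le\Lambda^{-1/7}.\tag{23}$$

The set (23) is convex and weakly compact in $H^1$.

*Step 1: the map.* Define $(w,\mu,P)$ by (17), using the capacity-weighted averages of the $u_j$ (with $u_{\mathcal L}=u_{\mathcal G}$ if $\beta=0$). Let $P_j$ be the base injections with $P$ added at $j_0$. Let $z$ be the periodic solution of

$$\dot z+\gamma z=-\sum_jD_j\dot\vartheta_j .$$

Integration by parts gives $\|z\|_\infty\lesssim\Lambda^{-3/7}$. Write $F(\vartheta)=\Lambda L\vartheta+N(\vartheta)$, where $L$ is the Laplacian with weights $Y_{jk}$. The remainder $N$ is cubic, so (23) gives $\|N(\vartheta)\|_{H^1}\lesssim1$.

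Define a new periodic $\mathbb H$-valued function $\hat\vartheta$ by requiring that the vector

$$\Big(M_j\ddot{\hat\vartheta}_j+D_j\omega_j+C_jq_j+\Lambda(L\hat\vartheta)_j+N_j(\vartheta)-P_j\Big)_j\tag{24}$$

be orthogonal to $\mathbb H$. Here $\omega_j=w+z+\dot{\hat\vartheta}_j$, with $q_j=\phi_j(\omega_j)$ at loads and $q_j=Gu_j$ at generators.

This problem has a unique solution. Its zero-mean part is an equation for $\dot{\hat\vartheta}$ in the zero-mean $\mathbb H$-valued $L^2$ functions. The inertia and Laplacian terms form a skew-adjoint Fourier multiplier, and the other terms form a continuous strongly monotone map. Their sum is maximal monotone and strongly monotone, hence bijective [12]. The mean part then determines the mean of $\hat\vartheta$, since $L$ is positive definite on $\mathbb H$.

Strong monotonicity bounds the change in $\dot{\hat\vartheta}$ by the residual of the old solution in a perturbed equation. So $\hat\vartheta$ depends continuously in $H^1$ on the unknowns. We obtain a continuous map

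$$\big(h,(u_j),\vartheta\big)\mapsto\big([h+\mu]_{h^*}^{h_1},\ (\phi_j(\omega_j)),\ \hat\vartheta\big).$$

*Step 2: invariance.* Integrate (24) against $\dot{\hat\vartheta}$. At loads, monotonicity gives

$$(\phi_j(\omega_j)-\phi_j(w))\,\dot{\hat\vartheta}_j\ge-2|z| .$$

The functions $w$, $z$, $Gu_j$ and $N_j(\vartheta)$ have uniformly bounded variation. So does $\phi_j(w)$, by (19). Integrating these terms by parts gives

$$\|\dot{\hat\vartheta}\|_2^2\lesssim\Delta:=\|\hat\vartheta\|_\infty+\Lambda^{-3/7}.$$

Integrating (24) against $\hat\vartheta$ gives

$$\Lambda\|\hat\vartheta\|_2^2\lesssim\|\dot{\hat\vartheta}\|_2^2+\|\hat\vartheta\|_2\lesssim\Delta .$$

Consequently

$$\|\hat\vartheta\|_\infty^2\lesssim\|\hat\vartheta\|_2^2+\|\hat\vartheta\|_2\|\dot{\hat\vartheta}\|_2\lesssim\Delta\Lambda^{-1/2}.$$

It follows that $\|\hat\vartheta\|_\infty\lesssim\Lambda^{-13/28}$ and $\|\dot{\hat\vartheta}\|_2\lesssim\Lambda^{-3/14}$. So $\hat\vartheta$ satisfies (23) for large $\Lambda$.

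For small $\varepsilon>0$, we have $|\omega_j-w|\le\varepsilon$ outside a set of measure $O(\Lambda^{-3/7}/\varepsilon^2)$. Also, by (19),

$$\int\big(\phi_j(w+\varepsilon)-\phi_j(w-\varepsilon)\big)dt\le8\varepsilon/\zeta .$$

Hence, uniformly over the unknowns and over designs,

$$\|\phi_j(\omega_j)-\phi_j(w)\|_1\to0\qquad\text{as }\Lambda\to\infty.\tag{25}$$

With (20), this gives $\phi_j(\omega_j)\in\mathcal U$ for large $\Lambda$.

*Step 3: the fixed point.* The Schauder–Tychonoff theorem gives a fixed point. By (25), the quantity $\epsilon$ in Lemma 4 tends to zero with $1/\Lambda$. Since $\beta<\beta^*$, we conclude as before that $\mu=0$ for large $\Lambda$.

Set $\theta_j=\vartheta_j+\int_0^t(w+z)$. The residual of (1) is orthogonal to $\mathbb H$ by (24). Its components sum to zero by (17) and the definition of $z$. Since $\mathbb H$ and the all-ones vector span the whole space, the residual vanishes. The load equations then show that the load frequencies are continuous, so the solution is classical. Finally, $\bar\omega=w+z=\omega_h+O(\delta)+o(1)$ reaches $\pm A_0$. $\blacksquare$

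For $R$ and $\Lambda$ large, the orbits in (ii) pass through the initial sets described in (i). The conclusion of (i) therefore fails below $\alpha^*$ for every design with band at most $b_0$.

## VII. CASE STUDY

We evaluate (6) numerically in the light-damping limit $\gamma\to0$. These values are illustrations and are not used in the proofs. For $\tau_g=\tau_b$,

$$B(2x)=\frac{2\tanh x}{x}-1-\operatorname{sech}^2x,$$

which has maximum about $0.105$ at $x\approx0.92$.

| $\tau_b/\tau_g$ | Critical share $\alpha^*$ | Popov bound $\bar\beta/(1+\bar\beta)$ |
|---|---|---|
| 1 | 9.5% | 11.1% |
| 10 | 4.3% | 5.0% |

Both critical shares are far below the 50% used in the simulation of [1]. For a physical scale, take $\tau_g=\tau_b=1$ s, $M=10$ s and a generator capacity of $0.1$ pu in a 60 Hz system. Then $\Omega=0.6$ Hz. The critical oscillation $\omega_{h^*}$ has a period of about 3.7 s and an amplitude of about 0.1 Hz. This amplitude is set by capacity, inertia and lags, so narrowing the band does not remove it.

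## VIII. CONCLUSION AND FUTURE WORK

Under Condition 1, arbitrarily tight and globally convergent regulation of the coherent model is possible exactly when the load share exceeds $\alpha^*$. Above this share, quadratic costs suffice. At or below it, no choice of costs brings the band under a fixed positive width. Away from $\alpha^*$, the same dichotomy holds for sufficiently strong networks, in the sense of Theorem 3.

Several questions remain. We have proved that the oscillations exist, but have not studied their attraction regions or computed the best $b_0$. The lower bound covers static feedback of the kind proposed in [1], and dynamic compensators may evade it. We also do not know the exact threshold for generators with different time constants, or whether weak tie lines can lower it.

## REFERENCES

[1] C. Zhao and S. Low, "Decentralized primary frequency control in power networks," arXiv:1403.6046, 2014.

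[2] A. Kasis, E. Devane, and I. Lestas, "Primary frequency regulation with load-side participation: stability and optimality," arXiv:1602.02800, 2016.

[3] N. Monshizadeh and I. Lestas, "Secant and Popov-like conditions in power network stability," arXiv:1803.08783, 2018.

[4] L. Guo, C. Zhao, and S. H. Low, "Graph Laplacian spectrum and primary frequency regulation," arXiv:1803.03905, 2018.

[5] M. Garcia and R. Baldick, "Requirements for interdependent reserve types," arXiv:2007.08086, 2020.

[6] Ya. Z. Tsypkin, *Relay Control Systems*. Cambridge University Press, 1984.

[7] M. di Bernardo, K. H. Johansson, and F. Vasca, "Self-oscillations and sliding in relay feedback systems: symmetry and bifurcations," *Int. J. Bifurcation and Chaos*, vol. 11, no. 4, pp. 1121–1140, 2001.

[8] J. M. Gonçalves, A. Megretski, and M. A. Dahleh, "Global analysis of piecewise linear systems using impact maps and surface Lyapunov functions," *IEEE Trans. Automatic Control*, vol. 48, no. 12, 2003.

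[9] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. Amer. Math. Soc.*, vol. 24, pp. 312–324, 1922.

[10] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[12] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
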